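# Short proofs for Gaussian distributions on Hermitian positive-definite matrices and on hyperbolic space

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives short proofs of the main results of Said, Mostajeran and Heuveline on two families of Riemannian Gaussian distributions. For Hermitian positive-definite matrices, the asymptotic distribution of eigenvalues is obtained from one Gaussian integral and one contour integral over a circle, without special functions or potential theory. The same Gaussian integral gives the normalising factor, its asymptotics and its duality relation, by an argument which is already known. For hyperbolic space, with a Gaussian prior and one Gaussian observation, one reflection shows that the posterior barycentre lies between the prior barycentre and the observation. The same method disproves the conjecture that the posterior barycentre equals the posterior mode. In dimension at least two, when the observation differs from the prior barycentre, equality holds only if the two variance parameters agree.

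**keywords :** Gaussian distribution ; Symmetric space ; Random matrix theory ; Riemannian barycentre ; Bayesian inference

## 1 Introduction

Much of the convenience of Gaussian distributions in Euclidean space comes from two facts. Their normalising factors are explicit, and a Gaussian prior with a Gaussian likelihood gives a posterior whose mean is also its mode. In a curved space, both facts have to be examined anew.

On a Riemannian symmetric space $M$ of non-positive curvature, the Gaussian distribution $P(\bar x,\sigma)$ is

$$P(dx|\bar x,\sigma)=(Z(\sigma))^{-1}\exp\left[-\frac{d^2(x,\bar x)}{2\sigma^2}\right]\mathrm{vol}(dx) \tag{1}$$

These distributions go back to Pennec [2], and were developed on symmetric spaces in [3]. Their link with random matrix theory was studied in [4][5]. The theory is brought together by Said, Mostajeran and Heuveline in [1].

No single statement of [1] is labelled as its main theorem. Here, its main results are taken to be the following.

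- **Propositions 2.8 to 2.11**, on the space $\mathrm H(N)$ of Hermitian positive-definite matrices. They give $Z(\sigma)$, its asymptotics, the asymptotic distribution of eigenvalues, and a duality with $U(N)$.
- **Proposition 3.2**, which locates the posterior barycentre in hyperbolic space. This is the only result to which the main text of [1] devotes a separate paragraph of proof.

All five are proved below in full generality, after some corrections to the printed formulae, which are pointed out where they occur. The simplifications concern the two with substantial proofs.

The first is the eigenvalue distribution. In [1], it is deduced from the theory of equilibrium measures and from a theorem on the zeros of orthogonal polynomials. The most elementary earlier proof known to me is due to Forrester [6]. It computes moments by expanding in Schur polynomials, recognises little $q$-Jacobi polynomials, sums a Jacobi generating function, and inverts a Stieltjes transform. Section 2 keeps the idea of using moments, but needs none of these four steps. The moments are written as a contour integral, and the limit distribution is read off from Green's formula.

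The second is the location of the posterior barycentre. The only earlier proof known to me is that of [1]. It uses four lemmas, differentiates the unknown normalising factor of the posterior, and ends with an intermediate value argument. Section 3 replaces this with one reflection. It then settles, in the negative, the conjecture of [1] (see also [7]) that posterior barycentre and posterior mode coincide in hyperbolic space.

The remaining three propositions already have short proofs, and no improvement on these is claimed. They are included because they follow from the same Gaussian integral. The results of [1] on maximum likelihood, entropy, Markov chains and optimisation are not revisited.

## 2 Gaussian distributions and RMT

Paragraph 2.1 computes the Gaussian integral on which this section rests. Paragraph 2.2 applies it to the normalising factors. The asymptotic distribution of eigenvalues is stated in Paragraph 2.3 and derived in Paragraph 2.4.

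### 2.1 A Gaussian integral

If $x\in \mathrm H(N)$ has eigenvalues $e^{r_1},\ldots,e^{r_N}$, then $d^2(x,\mathrm I_N)=|r|^2$. Put

$$\Delta(r)=\prod_{j<l}2\sinh\frac{r_j-r_l}{2}$$

For a function $f$ which depends only on eigenvalues, the classical integral formulae in polar coordinates read ([8], Chapter I, §5)

$$\int_{\mathrm H(N)}f\,\mathrm{vol}=\frac{C_N}{N!}\int_{\mathbb R^N}f(e^r)\,\Delta(r)^2\,dr\;;\qquad \int_{U(N)}f\,\mathrm{vol}=\frac{C_N}{N!}\int_{[0,2\pi]^N}f(e^{i\theta})\,|\Delta(i\theta)|^2\,d\theta \tag{2}$$

Volumes are normalised as in [1], so $C_N=2^{-N^2}\omega_2(N)$ with $\omega_2(N)=(2\pi)^{N(N-1)/2}/\prod_{n=1}^N\Gamma(n)$.

For $\lambda\in\mathbb R^N$, let $A_\lambda(r)=\sum_s\varepsilon(s)e^{\langle s\lambda,r\rangle}$, where $s$ runs over permutations of the coordinates and $\varepsilon(s)$ is the sign. The Vandermonde identity says that $\Delta=A_\delta$, where $\delta_j=(N+1)/2-j$.

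**Lemma 2.1.** *If $\xi$ is a standard normal vector in $\mathbb R^N$ and $c\in\mathbb C$, then*

$$\mathbb E\left[A_\lambda(c\xi)\,\Delta(c\xi)\right]=N!\;e^{c^2(|\lambda|^2+|\delta|^2)/2}\,\Delta(c^2\lambda) \tag{3}$$

**Proof :** expand both factors and use $\mathbb E\,e^{c\langle v,\xi\rangle}=e^{c^2|v|^2/2}$. The left-hand side becomes

$$e^{c^2(|\lambda|^2+|\delta|^2)/2}\sum_{s,s'}\varepsilon(s^{-1}s')\,e^{c^2\langle\lambda,\,s^{-1}s'\delta\rangle}$$

For each $s$, the sum over $s'$ equals $A_\delta(c^2\lambda)$. ■

**Remark :** this computation is familiar in Chern-Simons theory (see [9], Appendix B). For general root systems, it is Proposition 2 of [10]. ■

### 2.2 The normalising factors

For $x\in U(N)$ with eigenvalues $e^{i\theta_j}$, the $\Theta$ distribution centred at $\mathrm I_N$ has unnormalised density

$$f_*(x)=\prod_{j=1}^N\sum_{m\in\mathbb Z}\exp\left[-\frac{(\theta_j+2\pi m)^2}{2\sigma^2}\right] \tag{4}$$

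Let $Z_*(\sigma)$ be its integral over $U(N)$. By invariance of volume, moving the centre does not change this integral.

**Proposition 2.1** ([1], Propositions 2.8 and 2.11). *For $M=\mathrm H(N)$ and $\sigma>0$,*

$$Z(\sigma)=e^{(N^3-N)\sigma^2/6}\,Z_*(\sigma)\;;\qquad Z_*(\sigma)=C_N\,(2\pi\sigma^2)^{\frac N2}\prod_{n=1}^{N-1}\left(1-e^{-n\sigma^2}\right)^{N-n} \tag{5}$$

**Proof :** let $K=(2\pi\sigma^2)^{N/2}C_N/N!$. By (2), $Z(\sigma)=K\,\mathbb E[\Delta(\sigma\xi)^2]$. Since $|\Delta(i\theta)|^2$ is $2\pi$-periodic in each variable, unfolding the sums in (4) gives $Z_*(\sigma)=K\,\mathbb E|\Delta(i\sigma\xi)|^2$.

With $p=N(N-1)/2$, one has $|\Delta(i\theta)|^2=(-1)^p\Delta(i\theta)^2$ and $\Delta(-r)=(-1)^p\Delta(r)$. Thus (3), with $\lambda=\delta$ and $c=\sigma$ or $i\sigma$, yields

$$Z(\sigma)=K\,N!\,e^{\sigma^2|\delta|^2}\Delta(\sigma^2\delta)\;;\qquad Z_*(\sigma)=K\,N!\,e^{-\sigma^2|\delta|^2}\Delta(\sigma^2\delta)$$

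Finally, $|\delta|^2=\frac12\sum_{j<l}(l-j)=(N^3-N)/12$, so that $\Delta(\sigma^2\delta)=e^{\sigma^2|\delta|^2}\prod_{n=1}^{N-1}(1-e^{-n\sigma^2})^{N-n}$. ■

**Remark :** in the notation of [1], each factor in (4) is $(2\pi\sigma^2)^{1/2}\,\vartheta(e^{i\theta_j/2}|\sigma^2/2)/2\pi$. The half-angle and the divisor $2\pi$ are missing from the definition printed there, and (4) is the intended wrapped normal density. The passage from $\sigma^2$ to $-\sigma^2$ behind the duality also appears in [6] (Remark 3.2). ■

**Proposition 2.2** ([1], Proposition 2.9). *If $N\to\infty$ with $t=N\sigma^2>0$ fixed, then*

$$\frac1{N^2}\log Z(\sigma)=-\frac12\log\frac{2N}{\pi}+\frac34+\frac t6-\frac{\pi^2}{6t}-\frac{\mathrm{Li}_3(e^{-t})-\zeta(3)}{t^2}+o(1) \tag{6}$$

**Proof :** take logarithms in (5) and divide by $N^2$. By Stirling's formula, $\sum_{n\le N}\log\Gamma(n)=\frac12N^2\log N-\frac34N^2+o(N^2)$, so $C_N$ contributes the first two terms. The exponential contributes $t/6$, and $(2\pi\sigma^2)^{N/2}$ contributes $o(1)$. The product gives a Riemann sum of a monotone integrable function, which converges to

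$$\int_0^1(1-u)\log(1-e^{-tu})\,du=-\sum_{k\ge1}\left(\frac1{k^2t}-\frac{1-e^{-kt}}{k^3t^2}\right)$$

This series accounts for the remaining terms. ■

**Remark :** the term $-\pi^2/6t$ is omitted in [1]. The statement there is an asymptotic equivalence, and it follows from (6) because both sides are dominated by $-\frac12\log N$. ■

### 2.3 The asymptotic distribution

Let $x_1,\ldots,x_N$ be the eigenvalues of a matrix drawn from $P(\mathrm I_N,\sigma)$. Their mean empirical distribution $\nu_N$ is defined by $\int f\,d\nu_N=\mathbb E[N^{-1}\sum_jf(x_j)]$.

**Proposition 2.3** ([1], Proposition 2.10). *If $N\to\infty$ with $t=N\sigma^2>0$ fixed, then $\nu_N$ converges weakly to the probability distribution $\nu_t$ with density*

$$\frac{d\nu_t}{dx}=\frac1{\pi tx}\arctan\left(\frac{\sqrt{4e^tx-(x+1)^2}}{x+1}\right)\mathbf 1_{[x_-,x_+]}(x)\;;\qquad x_\pm=\left(e^{t/2}\pm\sqrt{e^t-1}\right)^2 \tag{7}$$

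**Remark :** $x_-$ and $x_+$ are the endpoints $a(t)$ and $b(t)$ of [1]. The square root in the density is missing from the printed statement of [1], but appears in [5] (Proposition 3). ■

### 2.4 Proof of Proposition 2.3

Let $a=e^{t/2}$, and consider the disc $D=\{w\in\mathbb C:|w-a|^2\le a^2-1\}$, which does not contain $0$. The proof shows that $\nu_t$ is the distribution of $|w|^2$, when $w$ has density $1/(\pi t|w|^2)$ on $D$.

**Step 1 : the moments.** Fix an integer $k\ge1$ and let $m_N=\int x^k\,d\nu_N$. Put $q=e^{\sigma^2}$, and $w_j=q^{(N+1)/2-j}$ for every $j\geq1$.

If $(e_j)$ is the canonical basis, the definition of $A_\lambda$ gives $\Delta(r)\sum_je^{kr_j}=\sum_jA_{\delta+ke_j}(r)$. Therefore, by (2) and (3),

$$Nm_N=\sum_{j=1}^Nq^{k^2/2}\,w_j^k\;\frac{\Delta(\sigma^2(\delta+ke_j))}{\Delta(\sigma^2\delta)}=q^{k(N+k-1)/2}\sum_{j=1}^Nw_j^k\prod_{l\le N,\;l\ne j}\frac{w_j-w_{l+k}}{w_j-w_l} \tag{8}$$

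The $j$-th term of the last sum, multiplied by $1-q^{-k}$, is the residue at $w_j$ of

$$F_N(w)=w^{k-1}\prod_{l=1}^N\frac{w-w_{l+k}}{w-w_l}=w^{k-1}\prod_{l=1}^k\frac{w-w_{N+l}}{w-w_l}$$

where the second equality holds because the product telescopes.

As $N\to\infty$, one has $w_l\to a$ and $w_{N+l}\to1/a$ for $l\le k$. So all poles of $F_N$ eventually lie inside $D$, and $F_N$ converges uniformly on $\partial D$. Moreover, $N(1-q^{-k})\to kt$ and $q^{k(N+k-1)/2}\to a^k$. The residue theorem now gives

$$\lim_{N\to\infty}m_N=\frac1{kt}\cdot\frac1{2\pi i}\oint_{\partial D}w^{k-1}\left(\frac{aw-1}{w-a}\right)^kdw \tag{9}$$

**Step 2 : the circle.** The equation of $\partial D$ can be written $\bar w\,(w-a)=aw-1$. Thus, the integrand in (9) is just $w^{k-1}\bar w^k$. By Green's formula $\oint f\,dw=2i\iint(\partial f/\partial\bar w)\,dA$, where $dA$ denotes area,

$$\lim_{N\to\infty}m_N=\iint_D|w|^{2k}\,\frac{dA}{\pi t|w|^2} \tag{10}$$

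The measure on the right has total mass one. Indeed, the average of $|w|^{-2}$ over the circle $|w-a|=u<a$ is $1/(a^2-u^2)$, and

$$\int_0^{\sqrt{a^2-1}}\frac{2\pi u\,du}{a^2-u^2}=\pi t$$

So the moments of $\nu_N$ converge to those of $|w|^2$. Convergence of moments to those of a compactly supported probability distribution implies weak convergence ([11], Section 30).

Finally, put $w=\sqrt x\,e^{i\theta}$. Then $dA/|w|^2=dx\,d\theta/2x$, and $D$ is the region $\cos\theta\ge(x+1)/(2a\sqrt x)$. Integrating out $\theta$ leaves the density

$$\frac1{\pi tx}\arccos\frac{x+1}{2a\sqrt x}\qquad\text{for } x_-\le x\le x_+$$

which is (7). ■

**Remark :** writing a sum like (8) as a sum of residues is a standard device, used for Gaussian ensembles by Brézin and Hikami [12]. The simplification comes from the choice of contour, on which the rational function in (9) equals $\bar w$ (it is the Schwarz function of the circle). This makes any inversion of the moments unnecessary. ■

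## 3 Gaussian distributions and Bayesian inference

Paragraph 3.1 states two propositions on the posterior barycentre. The first is the result of [1], and the second decides the conjecture made there. Paragraph 3.2 introduces the reflection used in both proofs, which occupy Paragraphs 3.3 and 3.4.

### 3.1 Posterior mode and posterior barycentre

Let $M$ be a hyperbolic space of dimension at least $2$. After rescaling distances, together with $\sigma$ and $\tau$, its curvature may be assumed equal to $-1$. A prior $P(z,\tau)$ and an observation $y$ from $P(x,\sigma)$ give the posterior density

$$\pi(x)\propto\exp\left[-\frac{d^2(x,z)}{2\tau^2}-\frac{d^2(x,y)}{2\sigma^2}\right] \tag{11}$$

Write $z\,\#_t\,y$ for the point at fraction $t$ of the geodesic from $z$ to $y$. The mode of $\pi$ is $\hat x_{\rm MAP}=z\,\#_\rho\,y$, where $\rho=\tau^2/(\sigma^2+\tau^2)$. Its barycentre $\hat x_{\rm MMS}$ is the minimiser of

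$$\mathcal E(w)=\frac12\int_Md^2(w,x)\,\pi(x)\,\mathrm{vol}(dx)$$

This integral is finite, since volume grows only exponentially. As for any distribution with finite second moments on a Hadamard manifold [13][14], $\mathcal E$ is strictly convex along geodesics, has a unique minimiser, and has gradient

$$\mathrm{grad}\,\mathcal E(w)=-\int_M\mathrm{Exp}_w^{-1}(x)\,\pi(x)\,\mathrm{vol}(dx) \tag{12}$$

**Proposition 3.1** ([1], Proposition 3.2). *For any $z,y\in M$ and $\sigma,\tau>0$, one has $\hat x_{\rm MMS}=z\,\#_{t^*}\,y$ for some $t^*\in(0,1)$.*

**Proposition 3.2.** *If $z\ne y$, then $t^*-\rho$ has the same sign as $\rho-1/2$. In particular, $\hat x_{\rm MMS}=\hat x_{\rm MAP}$ if and only if $\sigma=\tau$.*

In other words, when $\sigma\neq\tau$, the barycentre lies strictly between the mode and whichever of $z$ and $y$ has the smaller variance parameter.

### 3.2 Reflection in a hyperplane

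Fix $w\in M$ and a unit vector $\nu\in T_wM$, and put $h(x)=\langle\mathrm{Exp}_w^{-1}(x),\nu\rangle$. Let $x\mapsto x'$ be the reflection in the hyperplane $h=0$. This is the isometry which fixes $w$ and acts on $T_wM$ by $X\mapsto X-2\langle X,\nu\rangle\nu$. It preserves volume and changes the sign of $h$, so (12) gives

$$-\langle\mathrm{grad}\,\mathcal E(w),\nu\rangle=\int_{h>0}h(x)\left(\pi(x)-\pi(x')\right)\mathrm{vol}(dx) \tag{13}$$

A point is nearer than its mirror image to everything on its own side of the mirror. Precisely,

$$h(x)>0\quad\Longrightarrow\quad d(x',p)-d(x,p)\ \text{ has the same sign as }\ h(p) \tag{14}$$

Indeed, write $x=\mathrm{Exp}_w(X)$ and $p=\mathrm{Exp}_w(P)$. By the hyperbolic law of cosines, for fixed $|X|$ and $|P|$, the distance $d(x,p)$ is a strictly decreasing function of $\langle X,P\rangle$. The reflection subtracts $2h(x)h(p)$ from this scalar product.

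**Remark :** pairing a point with its mirror image is a classical idea. It has been used to identify the barycentre of a radially decreasing density with a single centre (see [15], Section 6). In [1], a different reflection is used, whose fixed set is the geodesic through $z$ and $y$. ■

### 3.3 Proof of Proposition 3.1

Take $w=\hat x_{\rm MMS}$, so the left-hand side of (13) vanishes for every $\nu$.

There is then no $\nu$ for which $h(z)$ and $h(y)$ are both non-negative and not both zero. Otherwise, (11) and (14) would give $\pi(x)>\pi(x')$ whenever $h(x)>0$, and the right-hand side of (13) would be positive.

Let $u=\mathrm{Exp}_w^{-1}(z)$ and $v=\mathrm{Exp}_w^{-1}(y)$. If exactly one of them were non-zero, its direction would be such a $\nu$. If both were non-zero and did not point in opposite directions, their bisector would be such a $\nu$.

Hence, either $u=v=0$, in which case $w=z=y$ and any $t^*$ will do, or $u$ and $v$ are non-zero and point in opposite directions. In the latter case, $w$ lies strictly between $z$ and $y$. ■

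**Remark :** the Gaussian form of (11) played no part. The proof applies to any density with finite second moments which is a product of positive, strictly decreasing functions of $d(x,z)$ and of $d(x,y)$. ■

### 3.4 Proof of Proposition 3.2

Now take $w=\hat x_{\rm MAP}$. Let $\gamma$ be the unit-speed geodesic with $\gamma(0)=w$, $\gamma(-\alpha)=z$ and $\gamma(\beta)=y$. Here,

$$\alpha=\kappa\tau^2\;;\qquad\beta=\kappa\sigma^2\;;\qquad\kappa=\frac{d(z,y)}{\sigma^2+\tau^2}>0$$

Choose $\nu=\dot\gamma(0)$, so the reflection exchanges $\gamma(s)$ and $\gamma(-s)$.

Fix $x$ with $h(x)>0$, not lying on $\gamma$. Put $R(s)=d(x,\gamma(s))$, $f=R^2/2$ and $g(s)=f(-s)-f(s)$. Since $d(x',\gamma(s))=R(-s)$, it follows from (11) that

$$\log\frac{\pi(x)}{\pi(x')}=\kappa\left(\frac{g(\beta)}\beta-\frac{g(\alpha)}\alpha\right) \tag{15}$$

**Lemma 3.1.** *The function $g(s)/s$ is strictly decreasing for $s>0$.*

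**Proof :** since $g(0)=0$, it is enough to show that $g''(s)<0$ for $s>0$. Let $\gamma(s_0)$ be the point of $\gamma$ nearest to $x$, and $\ell>0$ its distance from $x$. The hyperbolic Pythagorean theorem reads $\cosh R=\cosh\ell\,\cosh(s-s_0)$. Differentiating once, and then twice,

$$1-\dot R^2=\frac{\sinh^2\ell}{\sinh^2R}\;;\qquad\ddot R=(1-\dot R^2)\coth R$$

Therefore, $f''=\dot R^2+R\ddot R=1+\varphi(R)\sinh^2\ell$, where

$$\varphi(R)=\frac{R\cosh R-\sinh R}{\sinh^3R}=\frac1{\sinh^3R}\int_0^R\frac{2r}{3\sinh2r}\;d(\sinh^3r)$$

This exhibits $\varphi(R)$ as a weighted average over $[0,R]$ of a strictly decreasing function, so $\varphi$ is strictly decreasing. For $s>0$, (14) gives $R(-s)>R(s)$. Hence $g''(s)=f''(-s)-f''(s)<0$. ■

By (15) and Lemma 3.1, $\pi(x)-\pi(x')$ has the sign of $\alpha-\beta$, which is the sign of $\rho-1/2$. This holds for almost every $x$ with $h(x)>0$, because $\gamma$ has zero volume in dimension at least $2$.

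By (13), the derivative of $\mathcal E(\gamma(s))$ at $s=0$ therefore has the sign of $1/2-\rho$. This function of $s$ is strictly convex, and Proposition 3.1 places its minimum at $s=(t^*-\rho)\,d(z,y)$. It follows that $t^*-\rho$ has the sign of $\rho-1/2$. ■

**Remark :** since $g$ is odd, $g(s)/s=g'(0)+O(s^2)$. For fixed $x$, $\gamma$, $\sigma$ and $\tau$, the asymmetry (15) is thus only of order $d^3(z,y)$. This may explain why the numerical experiments of [1][7] did not separate the two estimators. ■
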